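\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sd}{\operatorname{sd}_{\mathcal U}}

\begin{document}

\begin{center}
{\Large Sharp Continuity and Boundedness Thresholds for Gaussian Processes based on Sinkhorn Potentials}
\end{center}
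\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bachoc, B\'ethune, Gonzalez-Sanz and Loubes introduced Gaussian processes on probability measures with covariance $F(\|g^{\rP}-g^{\rQ}\|_{L^2(\cU)})$, where $g^{\rP}$ is the Sinkhorn potential between $\rP$ and a reference measure $\cU$. They proved sample continuity on a class of densities when $F$ is H\"older at zero. We determine how far this can be improved. On a compact subset of $\R^d$ with non-empty interior, and for every non-singular reference, a continuous version exists if and only if
\[
\int_e^\infty \sqrt{F(0)-F(e^{-s})}\;\frac{s^{(d-1)/2}}{(\log s)^{d/2}}\,ds<\infty .
\]
Otherwise the process is unbounded on every open set. For references such as the uniform distribution, we also compute the expected supremum up to constants that depend neither on $F$ nor on the regularization $\eps$. When $F(0)-F(t)\asymp t^a$, it is bounded as $\eps\to0$ if $d<2a$, of order $\log(1/\eps)^{1-d/8}$ if $d=2a$, and of order $\eps^{-(d-2a)/4}$ if $d>2a$. The proofs rest on matching upper and lower bounds for the metric entropy of Sinkhorn potentials, jointly in the accuracy and in $\eps$.
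\end{abstract}

\section{Introduction}

\textbf{Context: Gaussian processes with the Sinkhorn kernel.}
In \cite{BBGL}, a distribution $\rP$ on $\Omega\subset\R^d$ is represented by the dual potential $g^{\rP}$ of the entropic optimal transport (OT) problem between $\rP$ and a fixed measure $\cU$. A radial function $F$ of the distance between potentials then defines a kernel, and hence a Gaussian process (GP) indexed by distributions. The learning theory of this kernel is developed in \cite{BBGL2}. In order to use the GP as a prior on continuous functions, or to maximize it, one needs its paths to be continuous and bounded. Proposition~4.1 of \cite{BBGL} gives a continuous version under two restrictions: $F(0)-F(t)\leq At^a$ for some $a>0$, and the inputs have continuous densities that vanish near $\partial\Omega$. It does not say whether continuity can fail, nor what happens when the regularization $\eps$ is small. For stationary processes on $\R^n$, such questions are settled by the Dudley--Fernique theorem \cite{Dudley,Fernique}. Here the index set is an infinite-dimensional curved set with no group structure, so that the necessity part of this theorem does not apply.

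\vskip .1in
\textbf{Context: the size of the set of potentials.}
Upper bounds on the metric entropy of Sinkhorn potentials are a standard tool in statistical OT \cite{Genevay,MenaWeed,Groppe}. At accuracy $\delta$, semiconcavity and Bronshtein's theorem \cite{Bronshtein} give $C\delta^{-d/2}$, and estimates on $s$ derivatives give $C_s(\eps^{1-s}/\delta)^{d/s}$. For logarithms of Gaussian mixtures with fixed variance, a closely related class, \cite{Ghosh} obtains $C\log(1/\delta)^{d+1}$. The order $\log(1/\delta)^{d+1}/(\log\log(1/\delta))^d$ is known for balls in spaces of entire functions, in particular for the reproducing kernel Hilbert space of the Gaussian kernel \cite{KT,Kuhn}. The number $\eps^{-d/2}$ appears as an effective dimension in the recent minimax rates of \cite{Leung} for the entropic cost. We are not aware of earlier two-sided entropy bounds that hold jointly in $\delta$ and $\eps$, nor of a necessary condition for the continuity of the Sinkhorn GP.

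\vskip .1in
\textbf{Contributions.}
{\bf 1)} We determine the metric entropy of the Sinkhorn embedding up to constants independent of $\delta$ and $\eps$. It has three regimes (Theorem~\ref{thm:entropy}).
{\bf 2)} We give a necessary and sufficient condition on $F$ for sample continuity (Theorem~\ref{thm:continuity}). Sufficiency holds on all of $\cP(\Omega)$ and for every reference. Necessity already holds on the class of densities of \cite{BBGL}.
{\bf 3)} We construct valid continuous kernels whose GP is nowhere locally bounded. When $F(0)-F(t)\asymp\log(1/t)^{-\beta}$, the threshold is $\beta=d+1$, and at the threshold the GP is continuous exactly when $d\geq3$ (Corollary~\ref{cor:log}).
{\bf 4)} We compute the expected supremum of the GP for all $F$ and all $\eps\leq 1$ (Theorem~\ref{thm:sup}). In particular, the H\"older condition does not give a bound uniform in $\eps$ when $d\geq 2a$.

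Several ideas in the proofs come from elsewhere. The covering of the domain of a convex function is a version of the optimal Macbeath region coverings of \cite{Arya}. We prove it by a volume computation in phase space, in the spirit of \cite{VW}, with Minty's change of variables \cite{Minty}. The stopped multiscale construction and the chaining of ellipsoids come from the theory of random matchings \cite{AKT,LS}, as presented in \cite[Chapter 4]{Talagrand}.

\vskip .1in
\textbf{Outline.}
Section~\ref{sec:def} fixes the setting and describes the range of the embedding. Section~\ref{sec:entropy} gives its metric entropy and the constructions behind the lower bounds. Section~\ref{sec:GP} contains the results on the GP. All proofs are in the Appendix.

\section{Definitions and basic properties of Sinkhorn potentials}\label{sec:def}

\subsection{General definitions and notations}

The set $\Omega\subset\R^d$ is compact with non-empty interior. We fix a cube $J\subset\Omega$ and translate the whole problem so that $J=[-r,r]^d$. We let $B_R$ be the closed Euclidean ball with center $0$ and radius $R$, and we fix $R\geq1$ with $\Omega\subset B_R$. The set $\cP(\Omega)$ of probability measures carries the weak topology, which is also that of the Wasserstein distance $\mathcal W_1$. Lebesgue measure is written $\ell_d$.

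The reference is $\cU\in\cP(\Omega)$. We write $\|\cdot\|_{\cU}$ for the norm of $L^2(\cU)$, and $\sd(u)=\min_{t\in\R}\|u-t\|_{\cU}$. The regularization is $\eps\in(0,1]$. Larger values reduce to $\eps=1$ by a dilation of $\Omega$.

Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $\Omega$, $J$ and $\cU$. In particular they do not depend on $\eps$ or $F$. For a pseudo-distance $\rho$ on a set $\cT$, we let $\cN(\delta,\cT,\rho)$ be the smallest number of sets of diameter at most $\delta$ that cover $\cT$. We let $\mathbb S$ be the set of nonnegative sequences $(\tau_k)_{k\geq0}$ with $\sum_k\tau_k^2\leq1$.

\subsection{Regularized optimal transport}

For $\rP\in\cP(\Omega)$, the Sinkhorn potentials are the continuous functions $f,g$ on $\R^d$ that satisfy, for all $y$ and all $x$ respectively,
\begin{equation}\label{eq:system}
\int e^{\frac1\eps(f(x)+g(y)-\frac12\|x-y\|^2)}d\rP(x)=1,\qquad
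\int e^{\frac1\eps(f(x)+g(y)-\frac12\|x-y\|^2)}d\cU(y)=1 .
\end{equation}
They exist and are unique up to $(f+t,g-t)$, $t\in\R$. We let $g^{\rP}$ be the second potential, centered under $\cU$. The map $\rP\mapsto g^{\rP}$ is continuous for the uniform norm on $\Omega$. We refer to \cite{Feydy} for these facts. We set
\[
\rho_\eps(\rP,\rQ)=\|g^{\rP}-g^{\rQ}\|_{\cU},
\]
and diameters of subsets of $\cP(\Omega)$ always refer to $\rho_\eps$.

We never have to solve \eqref{eq:system}, because its solutions can be listed. For a finite nonzero positive measure $\mu$ on $\Omega$, let
\begin{equation}\label{eq:param}
\varphi_\mu(y)=\eps\log\int e^{\langle x,y\rangle/\eps}d\mu(x),\qquad
\frac{d\rP_\mu}{d\mu}(x)=\int e^{(\langle x,y\rangle-\varphi_\mu(y))/\eps}d\cU(y).
\end{equation}
The function $\varphi_\mu$ is smooth, convex and $R$-Lipschitz on $\R^d$. The measure $\rP_\mu$ has the same support as $\mu$ and does not change when $\mu$ is multiplied by a constant. The following lemma is a rewriting of \eqref{eq:system}.

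\begin{lemma}\label{lem:range}
The measures $\rP_\mu$ are exactly the elements of $\cP(\Omega)$, and $g^{\rP_\mu}$ differs from $\frac12\|\cdot\|^2-\varphi_\mu$ by a constant. In particular $\rho_\eps(\rP_\mu,\rP_{\mu'})=\sd(\varphi_\mu-\varphi_{\mu'})$.
\end{lemma}

\subsection{Conditions on the reference measure}

Each result specifies which of the following conditions it needs.
\begin{enumerate}
\item[(U1)] For every $m\geq1$ and every real polynomial $p$ of degree at most $m$, $\sup_\Omega|p|\leq C^m\|p\|_{\cU}$.
\item[(U2)] $\cU\geq c\,\ell_d$ on $J$.
\item[(U3)] $\cU\leq C\ell_d$.
\end{enumerate}

\begin{lemma}\label{lem:remez}
Condition (U1) holds whenever $\cU$ is not singular with respect to $\ell_d$. It also holds for some purely atomic measures.
\end{lemma}

Thus (U1) follows from (U2). It also follows from the assumption under which \cite{BBGL} proves strict positive definiteness and universality, namely $\ell_d\ll\cU$ on a non-empty open set. The uniform distribution on $\Omega$ satisfies all three conditions.

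\section{Metric entropy of the Sinkhorn embedding}\label{sec:entropy}

\subsection{The three regimes}

For $0<\delta\leq1$, write $L=\log(e\eps/\delta)$ and define
\begin{equation}\label{eq:H}
H_\eps(\delta)=
\begin{cases}
\delta^{-d/2} & \text{if } \delta\geq\eps,\\[2pt]
\eps^{-d/2}L^{1+d/2} & \text{if } 1\leq L\leq 1/\eps,\\[2pt]
L^{d+1}/\log(e\eps L)^{d} & \text{if } L\geq1/\eps .
\end{cases}
\end{equation}
This function is continuous and strictly decreasing, with $H_\eps(1)=1$.

\begin{theorem}\label{thm:entropy}
There are constants $c,C,\delta_*$ such that the following holds for all $\eps,\delta\in(0,1]$.
\begin{enumerate}
\item For every reference, $\log\cN(\delta,\cP(\Omega),\rho_\eps)\leq CH_\eps(\delta)$. This remains true if $\rho_\eps$ is replaced by $\sup_\Omega|g^{\rP}-g^{\rQ}|$.
\item We have $\log\cN(\delta,\cP(J),\rho_\eps)\geq cH_\eps(\delta)$ if (U2) holds and $\delta\leq\delta_*$, or if (U1) holds and $L\geq C/\eps$.
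\end{enumerate}
\end{theorem}

Down to accuracy $\eps$, the potentials are as numerous as convex functions, so that regularization brings no reduction. The fixed-$\eps$ order $\log(1/\delta)^{d+1}/(\log\log(1/\delta))^d$ belongs to the third regime, which only starts at $\delta\approx e^{-1/\eps}$. The upper bound in the second regime is the delicate one. We first locate a potential within $\eps L$ by convexity. We then cover $\Omega$ by $C(\eps L)^{-d/2}$ parallelepipeds adapted to this approximation, on each of which the exponential of the potential is described by $CL^{d+1}$ bits.

\subsection{Construction of separated families of distributions}

The lower bounds come from two constructions. We state them in a stronger form than Theorem~\ref{thm:entropy} requires, because Section~\ref{sec:GP} uses many scales at once. The first one handles distances larger than $\eps$.

\begin{proposition}[Coarse scales]\label{prop:coarse}
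Assume (U2). There are constants $c_1,C_1$ such that, for every $\eps$ and every finitely supported $\tau\in\mathbb S$, there is a random element $\xi$ of $\cP(J)$, taking finitely many values, with the following property. For each $k$ with $\tau_k4^{-k}\geq C_1\eps$, there is an event $G_k$ with $\Prob(G_k)\geq1/2$ such that
\[
\Prob(G_k\cap\{\xi\in A\})\leq e^{-2^{kd}/16}\qquad\text{whenever }\diam A<c_1\tau_k4^{-k}.
\]
\end{proposition}

Below $\eps$, the range of the embedding contains a large set with a convex structure. Let $\gamma_\eps$ be the centered Gaussian density with covariance $\eps I_d$. For bounded measurable $v:J\to\R$, let
\[
Tv(y)=\frac{\int_Jv(x)\gamma_\eps(y-x)\,dx}{\int_J\gamma_\eps(y-x)\,dx},\qquad
\cV=\Big\{v:\ \|v\|_\infty\leq\tfrac12,\ \int Tv\,d\cU=0\Big\}.
\]
For $v\in\cV$, let $\rP^v=\rP_\mu$, where $\mu$ has density $(1+v(x))e^{-\|x\|^2/(2\eps)}$ on $J$.

\begin{proposition}[Fine scales]\label{prop:fine}
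For $v,v'\in\cV$,
\begin{equation}\label{eq:linear}
\rho_\eps(\rP^v,\rP^{v'})\geq\tfrac23\,\eps\,\|T(v-v')\|_{\cU}.
\end{equation}
Moreover, there is a constant $C_2\geq3$ with the following property. Assume that (U2) holds and $L\geq C_2$, or that (U1) holds and $L\geq C_2/\eps$. Then there is a finite set $\cV_L\subset\cV$ with $\log|\cV_L|\geq cH_\eps(\eps e^{1-L})$ and $\|T(v-v')\|_{\cU}\geq e^{-L}$ for all distinct $v,v'\in\cV_L$.
\end{proposition}

\section{Gaussian processes using the Sinkhorn kernel}\label{sec:GP}

As in \cite[Theorem 3.1]{BBGL}, let $F(t)=\int_{[0,\infty)}e^{-ut^2}d\nu(u)$ for a finite positive measure $\nu$, and let $Z$ be a centered GP on $\cP(\Omega)$ with covariance $F(\rho_\eps(\rP,\rQ))$. Its canonical distance is $\sigma\circ\rho_\eps$, where
\[
\sigma(t)=\sqrt{2(F(0)-F(t))}.
\]
The function $\sigma$ is continuous and nondecreasing, with $\sigma(0)=0$. By concavity of $x\mapsto1-e^{-x}$,
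\begin{equation}\label{eq:sigma}
\sigma(\lambda t)\leq\lambda\sigma(t)\qquad(\lambda\geq1,\ t\geq0).
\end{equation}

\subsection{Continuity of the Gaussian process}

\begin{theorem}\label{thm:continuity}
Fix $\eps$ and let
\[
\mathcal I(F)=\int_e^\infty\sigma(e^{-s})\,\frac{s^{(d-1)/2}}{(\log s)^{d/2}}\,ds .
\]
\begin{enumerate}
\item If $\mathcal I(F)<\infty$, then for every reference $Z$ has a version that is continuous on $\cP(\Omega)$.
\item Assume that $\mathcal I(F)=\infty$ and that (U1) holds. Let $X\subset\Omega$ be compact with non-empty interior, and let $\cT$ be a dense subset of $\cP(X)$. Then every version of $Z$ is almost surely unbounded on all non-empty relatively open subsets of $\cT$.
\end{enumerate}
\end{theorem}

The second part applies to $\cT=\cP(\Omega)$. It also applies to the class in \cite[Proposition 4.1]{BBGL}, which consists of the continuous densities that vanish within a distance $b$ of $\partial\Omega$. Indeed, if this class is not empty, it is dense in $\cP(X)$, with $X$ the closure of $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>b\}$. Hence the H\"older condition of that proposition can be relaxed to $\mathcal I(F)<\infty$ and no further, and the restriction on the inputs plays no role. Both cases of the theorem occur.

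\begin{corollary}\label{cor:log}
For $\beta>0$, let $F_\beta(t)=\int_1^\infty\exp(-e^{2s}t^2)\,\beta s^{-\beta-1}ds$. Then $F_\beta(0)-F_\beta(t)$ is of order $\log(1/t)^{-\beta}$ as $t\to0$. Under (U1), the corresponding GP has a continuous version if and only if
\[
\beta>d+1,\qquad\text{or}\qquad\beta=d+1\ \text{ and }\ d\geq3 .
\]
\end{corollary}

\begin{remark}
Condition (U1) cannot be dropped. Suppose that $\cU$ has $q$ atoms and no other mass, as in the experiments of \cite{BBGL}. The potentials then form a bounded subset of a Euclidean space of dimension $q$. For $F_\beta$, the entropy of the canonical distance at scale $u$ is $O(u^{-2/\beta})$, and Dudley's theorem gives continuity for all $\beta>1$. So for $1<\beta<d+1$, the GP is continuous for every finite discretization of the uniform reference, and nowhere locally bounded for the uniform reference itself.
\end{remark}

\subsection{Influence of $\eps$ on the supremum}

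For $\cT\subset\cP(\Omega)$, let $\sS(\cT)$ be the supremum of $\E\max_{\rP\in\cT_0}Z(\rP)$ over finite sets $\cT_0\subset\cT$. For a continuous version, this is $\E\sup_{\cT}Z$. Define $\delta_k=\delta_k(\eps)$ by $H_\eps(\delta_k)=2^{kd}$, for $k\geq0$, and let
\[
\Gamma_\eps(F)=\sup_{\tau\in\mathbb S}\ \sum_{k\geq0}2^{kd/2}\,\sigma(\tau_k\delta_k)\in[0,\infty].
\]

\begin{theorem}\label{thm:sup}
Assume (U2) and (U3). Then, for all $F$ and all $\eps\in(0,1]$,
\[
c\,\Gamma_\eps(F)\leq\sS(\cP(J))\leq\sS(\cP(\Omega))\leq C\,\Gamma_\eps(F).
\]
The lower bound uses only (U2), and the upper bound only (U3).
\end{theorem}

\begin{corollary}\label{cor:holder}
Assume (U2) and (U3), and suppose that $(F(0)-F(t))/t^a$ is bounded away from $0$ and $\infty$ on $(0,1]$, for some $0<a\leq2$. Then, with constants that also depend on $F$,
\[
\E\sup_{\rP\in\cP(\Omega)}Z(\rP)\asymp
\begin{cases}
1&\text{if } d<2a,\\
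\log(e/\eps)^{1-d/8}&\text{if } d=2a,\\
\eps^{-(d-2a)/4}&\text{if } d>2a.
\end{cases}
\]
\end{corollary}

For the squared exponential kernel, $a=2$, and the expected supremum stays bounded as $\eps\to0$ exactly when $d\leq3$. The exponential kernel $F(t)=e^{-t}$, which is the form displayed in Algorithm~1 of \cite{BBGL}, has $a=1$. It is critical for planar distributions, where the growth is $\log(1/\eps)^{3/4}$. In all critical cases, Dudley's entropy integral is of order $\log(1/\eps)$, so Theorem~\ref{thm:entropy} alone would not give the right answer.

\section{Conclusion}

For non-singular references, the continuity of the Sinkhorn GP is decided by one integral test, which involves the dimension but neither $\cU$ nor $\eps$. The size of the paths does depend on $\eps$, through the scales above $\eps$ at which potentials behave as general convex functions. We have not determined the test for references with infinite support that fail (U1), such as the uniform measure on a sphere. We also do not know whether (U3) is needed in Theorem~\ref{thm:sup}.

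\appendix

\section{Proofs for Section~\ref{sec:def}}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
By Fubini's theorem, $\rP_\mu$ has mass one. Let $q_\mu$ be the positive continuous function given by the second formula in \eqref{eq:param}. Set $f=\frac12\|\cdot\|^2-\eps\log q_\mu$ and $g=\frac12\|\cdot\|^2-\varphi_\mu$. The integrand in \eqref{eq:system} becomes $e^{(\langle x,y\rangle-\varphi_\mu(y))/\eps}/q_\mu(x)$, so both equations hold for $\rP_\mu$.

Conversely, let $\rP$ have potentials $(f,g)$ and set $d\mu=e^{(f-\frac12\|\cdot\|^2)/\eps}d\rP$. The first equation in \eqref{eq:system} gives $\varphi_\mu=\frac12\|\cdot\|^2-g$. The second one then gives $\rP_\mu=\rP$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:remez}]
The inequality of Brudnyi and Ganzburg \cite{BG} states that, for a convex body $V\subset\R^d$, a measurable $E'\subset V$ of positive measure and a polynomial $p$ of degree at most $m$,
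\[
\sup_V|p|\leq\big(4d\,\ell_d(V)/\ell_d(E')\big)^m\sup_{E'}|p| .
\]
If $\cU$ is not singular, then $\cU\geq\kappa\ell_d$ on some $E\subset\Omega$, with $\kappa>0$ and $\ell_d(E)>0$. By Markov's inequality, $E'=\{y\in E:p(y)^2\leq2\|p\|_{\cU}^2/(\kappa\ell_d(E))\}$ has measure at least $\ell_d(E)/2$. Taking $V=B_R$ gives (U1).

For an atomic example, let $\cU=\sum_{m\geq1}2^{-m}\cU_m$, with $\cU_m$ uniform on the regular grid of $(m+1)^d$ points in $J$. The $j$-th Lagrange polynomial of $m+1$ equally spaced nodes spanning $[-r,r]$ is bounded on $[-R,R]$ by $(Cm)^m/(j!(m-j)!)\leq(2eC)^m$. Interpolation in each variable thus bounds $\sup_\Omega|p|$ by $C^m$ times the maximum of $|p|$ on the grid. The square of this maximum is at most $2^m(m+1)^d\|p\|_{\cU}^2$.
\end{proof}

\section{Proofs and auxiliary results for Section~\ref{sec:entropy}}

For $L\geq1$, write $h(L)=H_\eps(\eps e^{1-L})=L\,m_\eps(L)^d$, where
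\[
m_\eps(L)=\sqrt{L/\eps}\quad\text{if }\eps L\leq1,\qquad m_\eps(L)=L/\log(e\eps L)\quad\text{if }\eps L\geq1 .
\]
The function $m_\eps$ is nondecreasing, $m_\eps(L)/L$ is nonincreasing, and $m_\eps(L)\geq L/\log(eL)\geq1$. Hence, for $\lambda\geq1$,
\begin{equation}\label{eq:doubling}
\lambda h(L)\leq h(\lambda L)\leq\lambda^{d+1}h(L),\qquad H_\eps(\delta/\lambda)\leq\lambda^{d+1}H_\eps(\delta).
\end{equation}
The last inequality holds because the derivative of $\log H_\eps$ with respect to $\log(1/\delta)$ is $d/2$ for $\delta>\eps$, and at most $(d+1)/L$ for $\delta<\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
\emph{Upper bound.} Let $\Phi=\{\varphi_\mu:\mu\in\cP(\Omega)\}$. By Lemma~\ref{lem:range}, $\sup_\Omega|g^{\rP_\mu}-g^{\rP_{\mu'}}|\leq2\sup_{B_R}|\varphi_\mu-\varphi_{\mu'}|$. By \eqref{eq:doubling}, it is enough to split $\Phi$ into $\exp(CH_\eps(\delta))$ classes of uniform diameter at most $\delta$ on $B_R$.

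The elements of $\Phi$ are convex, $R$-Lipschitz and vanish at $0$. Bronshtein's theorem (\cite{Bronshtein}, see \cite[Corollary 2.7.10]{vdVW}) states that, for $0<\eta\leq1$, the set of all such functions splits into $\exp(C\eta^{-d/2})$ classes of uniform diameter at most $\eta$ on $B_{R+1}$. This settles the case $\delta\geq\eps$.

Suppose that $1\leq L\leq1/\eps$ and apply Bronshtein's theorem with $\eta=\eps L$. Fix one class and one element $\psi$ of it. Let $\Theta_i,l_i$, $1\leq i\leq N$, be given by Lemma~\ref{lem:cells} below. For $\varphi_\mu$ in the class, consider the entire functions
\[
u_{\mu,i}(z)=e^{-l_i(\Theta_iz)/\eps}\int e^{\langle x,\Theta_iz\rangle/\eps}d\mu(x),\qquad z\in\mathbb C^d,
\]
where affine maps and $\langle x,\cdot\rangle$ are extended holomorphically. For real $z$, we have $\eps\log u_{\mu,i}(z)=(\varphi_\mu-l_i)(\Theta_iz)$. So $e^{-L}\leq u_{\mu,i}\leq e^{2L}$ on $[-2,2]^d$. Since $\mu$ is positive, $|u_{\mu,i}(z)|\leq u_{\mu,i}(\operatorname{Re}z)$, and the bound $e^{2L}$ extends to the polydisc of radius $2$.

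By Lemma~\ref{lem:entire}, for each $i$ the functions $u_{\mu,i}$ split into $\exp(CL^{d+1})$ sets of diameter at most $e^{-2L}$ on $[-1,1]^d$. If $\mu$ and $\mu'$ fall in the same set for every $i$, then $|\varphi_\mu-\varphi_{\mu'}|\leq\eps e^{L}e^{-2L}\leq\delta$ on $B_R$. The logarithm of the total number of classes is at most
\[
C\eta^{-d/2}(1+L^{d+1})\leq C\eps^{-d/2}L^{1+d/2}.
\]

Suppose finally that $L\geq1/\eps$, and let $u_\mu(z)=\int e^{R\langle x,z\rangle/\eps}d\mu(x)$. On the polydisc of radius $\varrho=e\eps L$, we have $|u_\mu|\leq e^b$ with $b=e\sqrt dR^2L$. On $B_1$, we have $u_\mu\geq e^{-R^2L}$. Lemma~\ref{lem:entire} gives $\exp(CL\,m_\eps(L)^d)$ classes, in each of which $|\varphi_\mu-\varphi_{\mu'}|\leq\eps e^{R^2L-b}\leq\delta$ on $B_R$.

\emph{Lower bound.} We use Propositions~\ref{prop:coarse} and~\ref{prop:fine}, which are proved independently below. Write $\cN(\delta)=\cN(\delta,\cP(J),\rho_\eps)$. Suppose that $L\geq2C_2$ under (U2), or that $L\geq2C_2/\eps$ under (U1). The measures $\rP^v$, $v\in\cV_{L/2}$, are at mutual distances at least $\frac23\eps e^{-L/2}>\delta$. So $\log\cN(\delta)\geq ch(L/2)\geq cH_\eps(\delta)$. This proves the claim under (U1). Under (U2), it covers $\delta\leq c_2\eps$, with $c_2=e^{1-2C_2}$.

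Now assume (U2), let $C_3=\max(1,c_1C_1)$, and suppose that $C_3\eps\leq\delta\leq c_3$, with $c_3$ a small constant. Let $k$ be the largest integer with $c_14^{-k}>\delta$. Proposition~\ref{prop:coarse} with $\tau_k=1$ gives $\cN(\delta)\geq\frac12e^{2^{kd}/16}$, hence $\log\cN(\delta)\geq c\delta^{-d/2}$. If $c_2\eps<\delta<C_3\eps$ and $\delta\leq\delta_*=c_2c_3/C_3$, apply this bound to $C_3\delta/c_2$, and conclude by the monotonicity of $\cN$ and \eqref{eq:doubling}.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $\psi:\R^d\to\R$ be smooth, convex and $R$-Lipschitz, and let $0<\eta\leq1$. There are $N\leq C\eta^{-d/2}$ affine bijections $\Theta_i$ of $\R^d$ and affine functions $l_i$ such that the sets $\Theta_i([-1,1]^d)$ cover $B_R$, and
\[
\Theta_i([-2,2]^d)\subset B_{R+1},\qquad 0\leq\psi-l_i\leq\eta\ \text{ on }\Theta_i([-2,2]^d).
\]
\end{lemma}

\begin{proof}
For $y\in\R^d$, let $D_y(v)=\psi(y+v)-\psi(y)-\langle\nabla\psi(y),v\rangle\geq0$ and
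\[
K_y=\{v\in B_1:D_y(v)\leq\eta\},\qquad M_y=K_y\cap(-K_y).
\]
Let $|\cdot|_y$ be the norm with unit ball $M_y$. An Auerbach basis of this norm gives a linear bijection $E_y$ with
\begin{equation}\label{eq:auerbach}
E_y\big(\{z:\textstyle\sum_j|z_j|\leq1\}\big)\subset M_y\subset E_y([-1,1]^d).
\end{equation}

\emph{Step 1: nearby norms are comparable.} Let $z=y+w$ with $|w|_y\leq\frac12$, and let $|v|_y\leq\frac12$. Then
\[
D_z(v)+D_z(-v)=D_y(w+v)+D_y(w-v)-2D_y(w)\leq2\eta .
\]
By convexity, $v/2\in M_z$. Thus $|\cdot|_z\leq4|\cdot|_y$. If $|w|_y\leq\frac18$, then $|w|_z\leq\frac12$ and we can exchange $y$ and $z$. Therefore
\begin{equation}\label{eq:slow}
|z-y|_y\leq\tfrac18\quad\Longrightarrow\quad\tfrac14|\cdot|_y\leq|\cdot|_z\leq4|\cdot|_y .
\end{equation}

\emph{Step 2: a volume bound.} Let $\Sigma$ be the closed set of pairs $(x,y)\in\R^d\times B_{R+1}$ such that
\begin{equation}\label{eq:subdiff}
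\psi(y+v)\geq\psi(y)+\langle x,v\rangle-\eta\qquad\text{for all }v\in B_1 .
\end{equation}
On $\Sigma$ we have $\|x\|\leq R+1$, so $x+y\in B_{2R+2}$. Let $(x,y),(x',y')\in\Sigma$ satisfy $x+y=x'+y'$ and $\|y-y'\|\leq1$. Adding the two inequalities \eqref{eq:subdiff} with $v=\pm(y'-y)$ gives $\|y-y'\|^2\leq2\eta$. Since $B_{R+1}$ is covered by $C$ sets of diameter one, the points $y$ compatible with a given value of $x+y$ have measure at most $C\eta^{d/2}$. The map $(x,y)\mapsto(x+y,y)$ preserves volume, so $\ell_{2d}(\Sigma)\leq C\eta^{d/2}$.

\emph{Step 3: the sections of $\Sigma$ are large.} Write $K^\circ=\{x:\langle x,v\rangle\leq1\text{ for all }v\in K\}$. For $y\in B_{R+1}$, the section $\Sigma_y=\{x:(x,y)\in\Sigma\}$ contains $\nabla\psi(y)+\eta K_y^\circ$. Indeed, let $x\in\eta K_y^\circ$ and $v\in B_1$. If $v\in K_y$, then $\langle x,v\rangle\leq\eta$. Otherwise $\eta v/D_y(v)\in K_y$, and so $\langle x,v\rangle\leq D_y(v)$.

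Next, $M_y^\circ=\operatorname{conv}(K_y^\circ\cup-K_y^\circ)\subset K_y^\circ-K_y^\circ$. The Rogers--Shephard inequality \cite{RS} gives $\ell_d(K-K)\leq4^d\ell_d(K)$ for every convex body $K$, and \eqref{eq:auerbach} gives $\ell_d(M_y)\ell_d(M_y^\circ)\geq(2^d/d!)^2$. Hence $\ell_d(\Sigma_y)\geq c\eta^d/\ell_d(M_y)$.

\emph{Step 4: the covering.} Let $\theta=1/(34d)$, and let $y_1,\dots,y_N\in B_R$ be such that the sets $y_i+\theta M_{y_i}$ are disjoint. For $y$ in the $i$-th set, \eqref{eq:slow} gives $\ell_d(M_y)\leq4^d\ell_d(M_{y_i})$. By Step 3, $\ell_{2d}(\Sigma)\geq cN\eta^d$. By Step 2, $N\leq C\eta^{-d/2}$.

Take such a family that is maximal. For $y\in B_R$, there are $i$ and $z$ with $|z-y|_y\leq\theta$ and $|z-y_i|_{y_i}\leq\theta$. Two applications of \eqref{eq:slow} give $|z-y|_{y_i}\leq16\theta$, so that $|y-y_i|_{y_i}\leq1/(2d)$. Set $\Theta_iz=y_i+E_{y_i}z/(2d)$. By \eqref{eq:auerbach}, $y\in\Theta_i([-1,1]^d)$ and $\Theta_i([-2,2]^d)\subset y_i+M_{y_i}$. It remains to take for $l_i$ the tangent to $\psi$ at $y_i$.
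\end{proof}

The next lemma is the classical coefficient count of \cite{KT}.

\begin{lemma}\label{lem:entire}
Let $b\geq1$ and $\varrho\geq2$. The entire functions on $\mathbb C^d$ that are real on $\R^d$ and bounded by $e^b$ on the polydisc of radius $\varrho$ split into at most $\exp(Cb(1+b/\log\varrho)^d)$ sets of uniform diameter at most $e^{-b}$ on $[-1,1]^d$.
\end{lemma}

\begin{proof}
By Cauchy's estimate, the Taylor coefficient of index $\alpha$ is at most $e^b\varrho^{-|\alpha|}$ in absolute value. Let $m=\lceil(2b+\log(d2^{d+2}))/\log\varrho\rceil$. On $[-1,1]^d$, the terms with $\max_j\alpha_j\geq m$ add up to at most $d2^de^b\varrho^{-m}\leq e^{-b}/4$. Locate each of the other $m^d$ coefficients in an interval of length $e^{-b}/(2m^d)$. There are at most $5e^{2b}m^d\leq e^{Cb}$ choices per coefficient.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
By \cite{Daubechies}, there is a $\mathcal C^3$ function $\omega\neq0$ on $\R$, with zero integral and support in $[0,n]$ for an integer $n$, such that the functions $\omega(2^k\cdot-j)$, $k,j\in\mathbb Z$, are orthogonal. Let $\mathcal D_k$ be the set of the $2^{kd}$ dyadic subcubes of $J$ of level $k$. For $I\in\mathcal D_k$, let $\omega_I$ be the function $\prod_i\omega(nx_i)$, carried from $[0,1]^d$ to $I$ by a translation and a dilation. The $\omega_I$ of all levels are orthogonal and have zero integral. Also, $\omega_I$ is supported in $I$, $\|\omega_I\|_{L^2(J)}^2=c2^{-kd}$, and $\|\nabla^j\omega_I\|_\infty\leq C2^{jk}$ for $j\leq3$. We use the Frobenius norm for matrices.

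\emph{Step 1: a stopped random series.} Let $(s_I)$ be independent uniform signs, and let $M$ be a large constant. Set $w_0=0$. Call $I\in\mathcal D_k$ active if $\sup_I\|\nabla^2w_k\|\leq M$, and set
\[
w_{k+1}=w_k+\tau_k4^{-k}\sum_{I\in\mathcal D_k\text{ active}}s_I\omega_I .
\]
The sequence is eventually equal to some $w$. By induction, $\|\nabla^2w\|\leq M+C$ everywhere.

Let $\tilde w_k$ be the same sums with all cubes included. Fix $I\in\mathcal D_k$, with center $x$ and ancestors $I_0\supset\dots\supset I_k=I$. On $I_j$, the matrix $\nabla^2\tilde w_j$ differs from its value at $x$ by at most $C\sum_{i<j}2^{i-j}\leq C'$. Suppose that $\max_{j\leq k}\|\nabla^2\tilde w_j(x)\|\leq M-C'$. Then, by induction on $j\leq k$, we have $w_j=\tilde w_j$ on $I_j$ and $I_j$ is active. The sequence $(\nabla^2\tilde w_j(x))_j$ is a martingale with second moments at most $C\sum_i\tau_i^2\leq C$. By Doob's inequality, we can fix $M$ so that every cube is active with probability at least $3/4$. Let $G_k$ be the event that at least half of the cubes of $\mathcal D_k$ are active. By Markov's inequality, $\Prob(G_k)\geq1/2$.

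\emph{Step 2: small balls.} Fix $u\in L^2(J)$ and let $u_I=\int_Ju\,\omega_I/\int_J\omega_I^2$. By Bessel's inequality,
\[
\|w-u\|_{L^2(J)}^2\geq c2^{-kd}\sum_{I\in\mathcal D_k\text{ active}}(\tau_k4^{-k}s_I-u_I)^2 .
\]
Condition on the signs of levels less than $k$, which determine the active cubes of $\mathcal D_k$. On $G_k$, the sum has $N\geq2^{kd}/2$ independent terms, each of which is at least $(\tau_k4^{-k})^2$ with probability at least $1/2$. By Hoeffding's inequality, fewer than $N/4$ terms are this large with probability at most $e^{-N/8}$. Hence, for a constant $c_4$,
\begin{equation}\label{eq:smallball}
\Prob\big(G_k\cap\{\|w-u\|_{L^2(J)}<c_4\tau_k4^{-k}\}\big)\leq e^{-2^{kd}/16}.
\end{equation}

\emph{Step 3: from $w$ to a distribution.} Let $\psi=\frac12\|\cdot\|^2+c_5w$, with $c_5$ so small that the eigenvalues of $\nabla^2\psi$ lie in $[\frac12,\frac32]$. The map $\nabla\psi$ is a bijection of $\R^d$ equal to the identity outside $J$, so $\nabla\psi(J)=J$. The Hessian of the Legendre transform $\psi^*$ has its eigenvalues in $[\frac23,2]$, so that
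\[
\tfrac13\|x-\nabla\psi(y)\|^2\leq\psi(y)+\psi^*(x)-\langle x,y\rangle\leq\|x-\nabla\psi(y)\|^2 .
\]
Let $\mu$ have density $e^{-\psi^*/\eps}$ on $J$, and set $\xi=\rP_\mu$. For $y\in J$, integration over $x\in J$ gives $c\eps^{d/2}\leq e^{(\varphi_\mu(y)-\psi(y))/\eps}\leq C\eps^{d/2}$. Thus $\varphi_\mu-\psi$ is within $C\eps$ of a constant on $J$. Consider two outcomes $(w,\xi)$ and $(w',\xi')$. Since $w-w'$ has zero integral, Lemma~\ref{lem:range} and (U2) give
\[
\rho_\eps(\xi,\xi')\geq c\|w-w'\|_{L^2(J)}-C\eps .
\]
Suppose that $A$ contains a value $\xi'$, that $\diam A<c_1\tau_k4^{-k}$ and that $\tau_k4^{-k}\geq C_1\eps$. If $c_1$ is small and $C_1$ is large, then $\xi\in A$ implies $\|w-w'\|_{L^2(J)}<c_4\tau_k4^{-k}$. We conclude by \eqref{eq:smallball} with $u=w'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fine}]
Let $u,u'$ have the same mean under $\cU$ and take values in $[b_-,b_+]\subset(0,\infty)$. Then
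\begin{equation}\label{eq:log}
\|u-u'\|_{\cU}/b_+\leq\sd(\log u-\log u')\leq\|u-u'\|_{\cU}/b_- .
\end{equation}
The upper bound is clear. For the lower bound, integrate $(u-u')^2/b_+\leq(\log u-\log u')(u-u')$ and apply the Cauchy--Schwarz inequality, using that $u-u'$ is centered. The function $\varphi_\mu$ associated with $v$ is $\eps\log(1+Tv)$ plus a function that does not depend on $v$. So \eqref{eq:linear} follows from \eqref{eq:log} with $u=1+Tv$ and $u'=1+Tv'$.

To construct $\cV_L$, consider the following property of a number $\lambda\geq1$.
\begin{itemize}
\item[$(*)$] There is a finite set $W$ of functions on $J$, bounded by $1/4$, with $\log|W|\geq ch(\lambda)$ and $\|T(v-v')\|_{\cU}\geq e^{-3\lambda}$ for all distinct $v,v'\in W$.
\end{itemize}

\emph{Step 1: under (U2), $(*)$ holds for $C\leq\lambda\leq c_6/\eps$, with $c_6=\min(1,r^2/16)$.}
Let $m=\lfloor r\sqrt{\lambda/\eps}/(\pi\sqrt d)\rfloor$, so that $m\asymp m_\eps(\lambda)$ for large $\lambda$. Divide $[-r/2,r/2]^d$ into $D=m^d$ cubes of side $s=r/m$, with centers $x_j$. Let $v$ be equal to $\theta_j$ on the $j$-th cube and to zero elsewhere. Its Fourier transform is
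\[
\hat v(\zeta)=s^d\sum_j\theta_je^{-i\langle\zeta,x_j\rangle}\prod_{l=1}^d\frac{\sin(s\zeta_l/2)}{s\zeta_l/2}.
\]
On $[-\pi/s,\pi/s]^d$, the exponentials are orthogonal, the product is at least $(2/\pi)^d$, and $\hat\gamma_\eps(\zeta)=e^{-\eps\|\zeta\|^2/2}\geq e^{-\lambda}$. By Plancherel's theorem,
\[
\|v*\gamma_\eps\|_{L^2(\R^d)}\geq(2/\pi)^de^{-\lambda}\|v\|_{L^2(J)} .
\]
Outside $J$, the convolution only involves the restriction of $\gamma_\eps$ to $\{\max_l|x_l|\geq r/2\}$, which has mass at most $2de^{-r^2/(8\eps)}\leq2de^{-2\lambda}$. By Young's inequality, $\|v*\gamma_\eps\|_{L^2(\R^d\setminus J)}\leq2de^{-2\lambda}\|v\|_{L^2(J)}$. Since $|Tv|\geq|v*\gamma_\eps|$, (U2) gives $\|Tv\|_{\cU}\geq ce^{-\lambda}\|v\|_{L^2(J)}$ for large $\lambda$.

A Euclidean ball of radius $t\sqrt D$ in $\R^D$ has volume at most $(5t)^D$. Taking $t=e^{-\lambda}/10$, we find at least $e^{\lambda D}$ vectors $\theta\in[-\frac14,\frac14]^D$ at mutual distances at least $t\sqrt D$. The corresponding functions are $r^{d/2}t$-separated in $L^2(J)$. Their images under $T$ are thus $ce^{-2\lambda}$-separated, which gives $(*)$.

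\emph{Step 2: under (U1), $(*)$ holds for $\lambda\geq C_4/\eps$, with $C_4$ large.}
Let $m=\lfloor m_\eps(\lambda)/2\rfloor$. Then $(\eps m)^{2m}\leq(\eps\lambda)^{2m}\leq e^\lambda$, and $\eps m$ exceeds any given constant if $C_4$ is large. In particular $1/\eps\leq m$.

A polynomial $p=\sum_\alpha p_\alpha x^\alpha$ of degree at most $2m$ satisfies $\sum_\alpha|p_\alpha|\leq C^m\sup_J|p|$. To see this, expand $p(r\,\cdot)$ in products of Chebyshev polynomials. The coefficients are at most $2^d\sup_J|p|$, and the absolute values of the coefficients of the $j$-th Chebyshev polynomial add up to at most $3^j$. By (U1), and by Lemma~\ref{lem:remez} for the uniform measure on $J$,
\begin{equation}\label{eq:coef}
\sum_\alpha|p_\alpha|\leq C^m\min\big(\|p\|_{\cU},\|p\|_{L^2(J)}\big).
\end{equation}

Let $E$ be the space of polynomials $p$ of degree at most $2m$ whose moments $M_\alpha=\int_Jp(x)x^\alpha dx$ vanish for $m<|\alpha|\leq2m$. Its dimension is $D\geq\binom{m+d}{d}\geq m^d/d!$. For $p\in E$, let $M=\max_{|\alpha|\leq m}|M_\alpha|$. By \eqref{eq:coef},
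\[
\|p\|_{L^2(J)}^2=\sum_\alpha p_\alpha M_\alpha\leq C^mM\|p\|_{L^2(J)},
\]
and a second application of \eqref{eq:coef} gives $\sup_J|p|\leq C^mM$. Expand the exponential up to order $2m-1$. For $y\in\Omega$,
\[
\int_Jp(x)e^{\langle x,y\rangle/\eps}dx=\sum_{|\alpha|\leq m}\frac{M_\alpha}{\eps^{|\alpha|}\alpha!}\,y^\alpha+\mathcal R(y),
\]
where
\[
|\mathcal R(y)|\leq C^mMe^{R^2/\eps}\frac{(R^2/\eps)^{2m}}{(2m)!}\leq C^m(\eps m)^{-2m}M .
\]
Since $\eps^{|\alpha|}\alpha!\leq(\eps m)^m$, the polynomial part has a coefficient of absolute value at least $(\eps m)^{-m}M$. By \eqref{eq:coef}, its $L^2(\cU)$ norm is at least $C^{-m}(\eps m)^{-m}M$. This is at least twice the bound on $\mathcal R$ when $\eps m$ is large.

Let $v(x)=p(x)e^{\|x\|^2/(2\eps)}$ on $J$, so that $\|v\|_\infty\leq C^mM$. Then $Tv(y)$ is the integral above, divided by $\int_Je^{(\langle x,y\rangle-\|x\|^2/2)/\eps}dx\leq C^m$. Hence
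\[
\|Tv\|_{\cU}\geq C^{-m}(\eps m)^{-m}\|v\|_\infty\geq(\eps m)^{-2m}\|v\|_\infty\geq e^{-\lambda}\|v\|_\infty .
\]
These functions $v$ form a $D$-dimensional space. By comparison of volumes, its ball of radius $1/4$ for $\|\cdot\|_\infty$ contains at least $e^{\lambda D}$ points that are $e^{-\lambda}/4$-separated. This gives $(*)$.

\emph{Step 3: under (U2), $(*)$ holds for all $\lambda\geq C$.}
Since (U2) implies (U1), only the range $c_6/\eps<\lambda<C_4/\eps$ remains. There, $\lambda'=c_6/\eps$ lies between $c_6\lambda/C_4$ and $\lambda$. For large $\lambda$, Step 1 applies to $\lambda'$. By \eqref{eq:doubling}, the same set $W$ works for $\lambda$.

\emph{Step 4: centering.}
Apply $(*)$ with $\lambda=L/4$. The means $\bar v=\int Tv\,d\cU$, $v\in W$, lie in $[-\frac14,\frac14]$. So a fraction at least $e^{-4\lambda}$ of them lie in one interval of length $e^{-3\lambda}/2$. Let $\cV_L$ consist of the corresponding functions $v-\bar v$. Since $T1=1$, they belong to $\cV$, and their images under $T$ are separated by $e^{-3\lambda}/2\geq e^{-L}$. Finally,
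\[
\log|\cV_L|\geq\lambda\big(c\,m_\eps(\lambda)^d-4\big)\geq ch(L)
\]
if $C_2$ is large, by $m_\eps(\lambda)\geq\lambda/\log(e\lambda)$ and \eqref{eq:doubling}.
\end{proof}

\section{Proofs for Section~\ref{sec:GP}}

We use four classical facts on a centered GP with canonical pseudo-distance $d_Z$. The first three can be found in \cite{AT}, and the last one is \cite[Theorem 2.4.1]{Talagrand}.
\begin{itemize}
\item \emph{Dudley's theorem.} If $\int_0^\infty\sqrt{\log\cN(u,\cT,d_Z)}\,du<\infty$, there is a $d_Z$-continuous version on $\cT$.
\item \emph{The Sudakov--Fernique inequality.} On a finite index set, the expected maximum does not decrease if $d_Z$ increases pointwise.
\item \emph{Concentration.} On a finite index set, if all variances are at most $s^2$, then $\Prob(\max Z\leq\E\max Z-t)\leq e^{-t^2/(2s^2)}$ for $t>0$.
\item \emph{The majorizing measure theorem.} On a finite index set, $\E\max Z$ is within universal factors of $\inf\max_t\sum_{n\geq0}2^{n/2}\Delta(A_n(t))$. The infimum is over refining sequences of partitions with $|\mathcal A_0|=1$ and $|\mathcal A_n|\leq2^{2^n}$, the set $A_n(t)$ is the cell of $\mathcal A_n$ that contains $t$, and $\Delta$ is the $d_Z$-diameter.
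\end{itemize}
In our case $\Delta(A)=\sigma(\diam A)$. We use \eqref{eq:sigma} throughout to move constants out of $\sigma$.

Let $k_\eps=\lfloor\log_4(1/\eps)\rfloor$. For $k\leq k_\eps$, we have $\delta_k=4^{-k}$. For $k>k_\eps$, we have $\delta_k=\eps e^{1-L_k}$ with $h(L_k)=2^{kd}$, and \eqref{eq:doubling} gives
\begin{equation}\label{eq:Lk}
1\leq L_{k_\eps+1}\leq2^d,\qquad\sqrt2\leq L_{k+1}/L_k\leq2^d .
\end{equation}

The first lemma is a standard way of using the majorizing measure theorem. The second one shows that Dudley's sum is also a lower bound at fine scales. There, the convexity of $\cV$ plays the part of stationarity in Fernique's argument.

\begin{lemma}\label{lem:spread}
Let $\xi$ be a random element of $\cT\subset\cP(\Omega)$ with finitely many values. Let $\theta>0$, and let $k_0=k_0(\theta)\geq0$ be the smallest integer with $\theta2^{k_0d}\geq3$. Let $\mathcal K$ be a finite set of integers $k\geq k_0$. Suppose that for each $k\in\mathcal K$ there are $r_k>0$ and an event $G_k$ with $\Prob(G_k)\geq1/2$, such that $\Prob(G_k\cap\{\xi\in A\})\leq e^{-\theta2^{kd}}$ whenever $\diam A<r_k$. Then
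\[
\sum_{k\in\mathcal K}2^{kd/2}\sigma(r_k)\leq C2^{k_0d/2}\,\sS(\cT).
\]
\end{lemma}

\begin{proof}
Let $(\mathcal A_n)$ be any sequence of partitions of the range of $\xi$ as in the majorizing measure theorem. For $k\in\mathcal K$ and $n=(k-k_0)d$,
\[
\Prob\big(G_k\cap\{\diam A_n(\xi)<r_k\}\big)\leq2^{2^n}e^{-3\cdot2^n}\leq\tfrac14 .
\]
Hence $\E\,\sigma(\diam A_n(\xi))\geq\sigma(r_k)/4$. Multiply by $2^{n/2}$, sum over $k$, bound the expectation by the maximum over the range of $\xi$, and take the infimum over $(\mathcal A_n)$.
\end{proof}

\begin{lemma}\label{lem:tail}
There is a constant integer $k_0$ with the following property. Let $k_1\geq\max(k_0,k_\eps+1)$. Assume that (U2) holds and $L_{k_1}\geq10C_2$, or that (U1) holds and $L_{k_1}\geq10C_2/\eps$. Then
\[
\sum_{k\geq k_1}2^{kd/2}\sigma(\delta_k)\leq C\,\sS(\cP(J)).
\]
\end{lemma}

\begin{proof}
Fix $K\geq k_1$ and let $\lambda_k=L_k/10\geq3$. Let $v_{k_1},\dots,v_K$ be independent, with $v_k$ uniform on the set $\cV_{\lambda_k}$ of Proposition~\ref{prop:fine}. Define $t_{k_1}=1/2$ and $t_{k+1}=t_ke^{-\lambda_k}/4$. Since $\sum_kt_k\leq1$, the function $v=\sum_{k=k_1}^Kt_kv_k$ belongs to $\cV$. Let $\xi=\rP^v$.

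Consider two outcomes that first differ at an index $j\leq k$. Since $\|T(v_i-v_i')\|_{\cU}\leq1$ for all $i$,
\[
\|T(v-v')\|_{\cU}\geq t_je^{-\lambda_j}-\sum_{i>j}t_i\geq2t_{j+1}\geq2t_{k+1}.
\]
By \eqref{eq:Lk}, $t_{k+1}\geq\exp(-2\sum_{i=k_1}^k\lambda_i)\geq e^{-7\lambda_k}$. By \eqref{eq:linear}, the two values of $\xi$ are at distance at least $\eps e^{-0.7L_k}\geq\delta_k$. So if $\diam A<\delta_k$, the event $\{\xi\in A\}$ determines $v_k$, and
\[
\Prob(\xi\in A)\leq1/|\cV_{\lambda_k}|\leq e^{-ch(L_k/10)}\leq e^{-\theta2^{kd}}
\]
for a constant $\theta$. Take $k_0=k_0(\theta)$, apply Lemma~\ref{lem:spread} with $r_k=\delta_k$ and $G_k$ the sure event, and let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuity}]
In this proof, constants may depend on $\eps$. Let $s_k=\log(1/\delta_k)=L_k+O(1)$. By \eqref{eq:Lk}, $s_{k+1}/s_k\in[1.2,2^{d+1}]$ for large $k$, and so
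\[
\int_{s_k}^{s_{k+1}}\frac{s^{(d-1)/2}}{(\log s)^{d/2}}\,ds\asymp\frac{s_k^{(d+1)/2}}{(\log s_k)^{d/2}}\asymp\sqrt{h(L_k)}=2^{kd/2}.
\]
On this interval, $\sigma(\delta_{k+1})\leq\sigma(e^{-s})\leq\sigma(\delta_k)$. Therefore
\begin{equation}\label{eq:series}
\mathcal I(F)<\infty\quad\Longleftrightarrow\quad\sum_k2^{kd/2}\sigma(\delta_k)<\infty .
\end{equation}

\emph{Part 1.} For $\sigma(\delta_{k+1})\leq u\leq\sigma(\delta_k)$, Theorem~\ref{thm:entropy} gives $\log\cN(u,\cP(\Omega),\sigma\circ\rho_\eps)\leq C2^{kd}$. By \eqref{eq:series}, Dudley's integral is finite, so there is a version that is continuous for $\sigma\circ\rho_\eps$. It is weakly continuous because $\rP\mapsto g^{\rP}$ and $\sigma$ are continuous.

\emph{Part 2.} Condition (U1) does not involve $J$, so we may choose $J\subset X$. By Lemma~\ref{lem:tail} and \eqref{eq:series}, $\sS(\cP(J))=\infty$. We show that $\sS(O)=\infty$ for every non-empty relatively open $O\subset\cP(X)$.

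Normalize each measure $\mu$ so that $\Lambda_\mu=e^{\varphi_\mu/\eps}$ has mean one under $\cU$. As $\Lambda_\mu$ is linear in $\mu$, the normalized measures form a convex set. With $b=e^{2R^2/\eps}$, we have $1/b\leq\Lambda_\mu\leq b$ on $\Omega$, and $\mu(\Omega)=\Lambda_\mu(0)\leq b$. By \eqref{eq:log},
\[
\eps b^{-1}\|\Lambda_\mu-\Lambda_{\mu'}\|_{\cU}\leq\rho_\eps(\rP_\mu,\rP_{\mu'})\leq\eps b\,\|\Lambda_\mu-\Lambda_{\mu'}\|_{\cU}.
\]
Pick $\rP_{\mu_0}\in O$. By \eqref{eq:param}, the measure $\rP_{(1-\eta)\mu_0+\eta\mu}$ tends to $\rP_{\mu_0}$ in total variation as $\eta\to0$, uniformly over normalized $\mu$ on $J$. Fix $\eta>0$ such that all these measures belong to $O$. Their mutual distances are at least $\eta b^{-2}$ times those of the measures $\rP_\mu$. By \eqref{eq:sigma} and the Sudakov--Fernique inequality, $\sS(O)\geq\eta b^{-2}\sS(\cP(J))=\infty$.

Let $\cT'$ be a countable dense subset of $\cT$. Since $Z$ is continuous in mean square, $\sS(\cT'\cap O)=\sS(O)=\infty$. All variances equal $F(0)$, so concentration gives $\Prob(\sup_{\cT'\cap O}Z\leq M)=0$ for every $M$. We conclude by letting $O$ run over a countable base of $\cP(X)$.
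\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
The function $F_\beta$ has the required form, with $\nu$ the image of $\beta s^{-\beta-1}ds$ on $[1,\infty)$ under $s\mapsto e^{2s}$. For $u\geq2$,
\[
F_\beta(0)-F_\beta(e^{-u})=\int_1^\infty\big(1-\exp(-e^{2(s-u)})\big)\beta s^{-\beta-1}ds .
\]
Restricting to $s\geq u$ gives the lower bound $(1-e^{-1})u^{-\beta}$. Splitting at $s=u/2$ gives the upper bound $e^{-u}+(u/2)^{-\beta}$. Thus $\mathcal I(F_\beta)$ is finite if and only if $\int_e^\infty s^{(d-1-\beta)/2}(\log s)^{-d/2}ds$ is finite, which is the stated condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
\emph{Lower bound.} Let $k_1$ be the smallest index allowed by Lemma~\ref{lem:tail} under (U2). By \eqref{eq:Lk}, $k_1\leq k_\eps+C$ and $L_{k_1}\leq C$, so that $\delta_{k_1}\geq c\eps$. The first term of the sum in that lemma thus dominates, up to a constant, both $2^{k_\eps d/2}\sigma(\eps)$ and the terms with $k_\eps<k<k_1$. Hence
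\begin{equation}\label{eq:finebound}
2^{k_\eps d/2}\sigma(\eps)+\sum_{k>k_\eps}2^{kd/2}\sigma(\delta_k)\leq C\,\sS(\cP(J)).
\end{equation}

Let $\tau\in\mathbb S$. We bound $\sum_k2^{kd/2}\sigma(\tau_k\delta_k)$ in four parts.
\begin{itemize}
\item The terms with $k>k_\eps$ are controlled by \eqref{eq:finebound}.
\item The terms with $k\leq k_\eps$ and $\tau_k4^{-k}<C_1\eps$ add up to at most $C2^{k_\eps d/2}\sigma(\eps)$, which is also controlled by \eqref{eq:finebound}.
\item The terms with $k<k_0(1/16)$ add up to at most $C\sigma(1)$. By Lemma~\ref{lem:range}, the Dirac masses at $0$ and at $(r,0,\dots,0)$ are at distance $c_7=r\sd(y\mapsto y_1)>0$. The expected maximum of $Z$ on these two points is $\sigma(c_7)/\sqrt{2\pi}$, so $\sigma(1)\leq C\sS(\cP(J))$.
\item The remaining terms add up to at most $C\sS(\cP(J))$, by Proposition~\ref{prop:coarse} applied to $(\tau_k\mathbf 1_{k\leq k_\eps})_k$, and Lemma~\ref{lem:spread} with $\theta=1/16$ and $r_k=c_1\tau_k4^{-k}$.
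\end{itemize}

\emph{Upper bound.} We will construct partitions $\mathcal B_k$ of $\cP(\Omega)$, with cells $\mathcal B_k(\rP)\ni\rP$, such that
\begin{equation}\label{eq:partitions}
\log|\mathcal B_k|\leq C2^{kd},\qquad\sup_{\rP}\sum_{k\geq0}\Big(\frac{\diam\mathcal B_k(\rP)}{\delta_k}\Big)^2\leq C .
\end{equation}
This is sufficient. Indeed, for a constant integer $n_0\geq1$, the common refinement of $\mathcal B_0,\dots,\mathcal B_k$ has at most $2^{2^{n_0+kd}}$ cells. Use it as $\mathcal A_n$ for $n_0+kd\leq n<n_0+(k+1)d$, and use the trivial partition for $n<n_0$. Since $\diam\cP(\Omega)\leq2R^2$, the majorizing measure theorem gives
\[
\sS(\cP(\Omega))\leq C\sigma(1)+C\sup_{\rP}\sum_k2^{kd/2}\sigma(\diam\mathcal B_k(\rP))\leq C\,\Gamma_\eps(F).
\]

For $k>k_\eps$, let $\mathcal B_k$ be a partition into $\exp(C2^{kd})$ sets of diameter at most $\delta_{k+1}$, as given by Theorem~\ref{thm:entropy}. By \eqref{eq:Lk}, $\delta_{k+1}/\delta_k\leq e^{-0.4L_k}$ and $L_k\geq2^{(k-k_\eps-1)/2}$. So these indices contribute at most $C$ to the sum in \eqref{eq:partitions}.

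For $k\leq k_\eps$, we map the potentials into an ellipsoid. For each $\rP$, fix $\mu\in\cP(\Omega)$ with $\rP=\rP_\mu$, and let $\varphi=\varphi_\mu$. Consider the Moreau envelope
\[
\bar\varphi(z)=\min_y\big\{\varphi(y)+\tfrac12\|y-z\|^2\big\}.
\]
The map $\Psi(y)=y+\nabla\varphi(y)$ is a diffeomorphism of $\R^d$ with Jacobian at least one, and $\Psi(B_R)\subset B_{2R}$. The minimum is attained at $y=\Psi^{-1}(z)$. It follows that $|\bar\varphi-\varphi|\leq R^2/2$, $\|\nabla\bar\varphi\|\leq R$ and $0\preceq\nabla^2\bar\varphi\preceq I_d$. Let $\varphi'$ correspond to another measure $\rP'$. Using $y$ as a competitor in $\bar\varphi'(\Psi(y))$ gives
\[
(\varphi-\varphi')(y)\leq(\bar\varphi-\bar\varphi')(\Psi(y)).
\]
A change of variables yields $\int_{B_R}(\varphi-\varphi')_+^2\leq\int_{B_{2R}}(\bar\varphi-\bar\varphi')_+^2$. Adding the symmetric inequality and using (U3), we obtain
\[
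\rho_\eps(\rP,\rP')\leq C\|\bar\varphi-\bar\varphi'\|_{L^2(B_{2R})}.
\]

Let $\chi$ be a fixed smooth function, equal to one on $B_{2R}$ and supported in $(-3R,3R)^d$. Expand $u=c_8\chi\bar\varphi$ in Fourier series on this cube. Write $u=\sum_{j\geq0}u_j$, where $u_j$ gathers the frequencies $n\in\mathbb Z^d$ with $2^j\leq1+\max_l|n_l|<2^{j+1}$. Then $u_j$ lies in a fixed real space of dimension at most $2^{(j+2)d}$. The functions $\chi\bar\varphi$ are uniformly bounded in $\mathcal C^2$. So, for $c_8$ small, the numbers $\beta_j=4^j\|u_j\|_{L^2}$ satisfy $\sum_j\beta_j^2\leq1$. Also, $\rho_\eps(\rP,\rP')\leq C\|u-u'\|_{L^2}$.

What remains is a special case of Talagrand's ellipsoid theorem \cite[Section 4.1]{Talagrand}, which we prove directly. Let $\pi_k(\rP)$ be the smallest integer power of two that is at least $2^{-k}+\sum_j2^{-|j-k|}\beta_j$. It lies in $[2^{-k},4]$, so it takes at most $k+3$ values. By Young's inequality, $\sum_k\pi_k(\rP)^2\leq100$.

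First split $\cP(\Omega)$ according to the value $\pi$ of $\pi_k$. Given this value,
\[
\sum_{j>k}\|u_j\|_{L^2}\leq\pi4^{-k},\qquad\|u_j\|_{L^2}\leq\pi4^{-k}8^{k-j}\quad(j\leq k).
\]
For each $j\leq k$, split the ball that contains $u_j$ into at most $(3\cdot16^{k-j})^{2^{(j+2)d}}$ sets of diameter at most $2\pi4^{-k}2^{j-k}$. Let $\mathcal B_k$ be the resulting partition. Then
\[
\log|\mathcal B_k|\leq\log(k+3)+C\sum_{j\leq k}2^{jd}(1+k-j)\leq C2^{kd},
\]
and $\diam\mathcal B_k(\rP)\leq C\pi_k(\rP)4^{-k}=C\pi_k(\rP)\delta_k$. This proves \eqref{eq:partitions}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Here $\sigma(t)\asymp t^{a/2}$ on $[0,1]$, and Theorem~\ref{thm:continuity} provides a continuous version. By H\"older's inequality and its equality case, with $p=4/(4-a)$,
\[
\sup_{\tau\in\mathbb S}\sum_{k\leq k_\eps}2^{kd/2}(\tau_k4^{-k})^{a/2}=\Big(\sum_{k\leq k_\eps}2^{kp(d/2-a)}\Big)^{1/p}.
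\]
This is of order $1$, $(k_\eps+1)^{1-a/4}$ or $2^{k_\eps(d/2-a)}$, according to whether $d<2a$, $d=2a$ or $d>2a$. For $k>k_\eps$, \eqref{eq:Lk} gives $\delta_k\leq e\eps\exp(-2^{(k-k_\eps-1)/2})$. So these indices contribute at most $C2^{k_\eps(d/2-a)}$ to $\Gamma_\eps(F)$, which does not change the order. We conclude by Theorem~\ref{thm:sup} and $2^{k_\eps}\asymp\eps^{-1/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{AKT} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4, 1984.

\bibitem{Arya} R.~Arya, S.~Arya, G.~D. da~Fonseca and D.~M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. \emph{ACM Transactions on Algorithms} 18, 2022.

\bibitem{BBGL} F.~Bachoc, L.~B\'ethune, A.~Gonzalez-Sanz and J.-M. Loubes. Gaussian processes on distributions based on regularized optimal transport. \emph{AISTATS}, 2023. arXiv:2210.06574.

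\bibitem{BBGL2} F.~Bachoc, L.~B\'ethune, A.~Gonz\'alez-Sanz and J.-M. Loubes. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.

\bibitem{Bronshtein} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal} 17, 1976.

\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Mathematics of the USSR-Izvestiya} 7, 1973.

\bibitem{Daubechies} I.~Daubechies. Orthonormal bases of compactly supported wavelets. \emph{Communications on Pure and Applied Mathematics} 41, 1988.

\bibitem{Dudley} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis} 1, 1967.

\bibitem{Fernique} X.~Fernique. R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes. \emph{Lecture Notes in Mathematics} 480, Springer, 1975.

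\bibitem{Feydy} J.~Feydy, T.~S\'ejourn\'e, F.-X. Vialard, S.~Amari, A.~Trouv\'e and G.~Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. \emph{AISTATS}, 2019.

\bibitem{Genevay} A.~Genevay, L.~Chizat, F.~Bach, M.~Cuturi and G.~Peyr\'e. Sample complexity of Sinkhorn divergences. \emph{AISTATS}, 2019.

\bibitem{Ghosh} S.~Ghosh, A.~Guntuboyina, S.~Mukherjee and H.-S. Tran. Gaussian mixtures and non-parametric likelihoods through the lens of statistical mechanics. arXiv:2603.23196.

\bibitem{Groppe} M.~Groppe and S.~Hundrieser. Lower complexity adaptation for empirical entropic optimal transport. \emph{Journal of Machine Learning Research} 25, 2024.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk} 14, 1959.

\bibitem{Kuhn} T.~K\"uhn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. \emph{Journal of Complexity} 27, 2011.

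\bibitem{LS} T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9, 1989.

\bibitem{Leung} P.~K. Leung, R.~Okada and S.~L.-H. Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049.

\bibitem{MenaWeed} G.~Mena and J.~Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. \emph{NeurIPS}, 2019.

\bibitem{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal} 29, 1962.

\bibitem{RS} C.~A. Rogers and G.~C. Shephard. The difference body of a convex body. \emph{Archiv der Mathematik} 8, 1957.

\bibitem{Talagrand} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\bibitem{vdVW} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

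\bibitem{VW} C.~Vernicos and C.~Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure} 54, 2021.

\end{thebibliography}

\end{document}
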